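# Query Complexity of Tree Series – the Price of Roots of Unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queries to a minimal adequate teacher are needed to learn a deterministic weighted tree automaton with $n$ states and $m \geq n^2$ transitions. The answer depends on the roots of unity of the semifield. Over the reals and the tropical semifield it is $\Theta(m \log n)$, as without weights. Over the complex numbers every learner needs $\Omega(mn)$ queries, whatever its running time and the size of its hypotheses. For teachers that avoid needlessly tall counterexamples, we obtain a tight bound for every semifield, and observation trees turn out to be optimal in the complex case.

## 1 Introduction

We consider the number of queries it takes to learn a deterministic weighted tree automaton (dwta) over a commutative semifield $\mathbb{S}$. The source of information is Angluin's minimal adequate teacher (MAT) [2]. It answers *coefficient queries*, which ask for the weight of a tree, and *equivalence queries*, which submit a dwta and yield a counterexample if that dwta is wrong.

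MAT learners for dwta were given in [8, 18]; see [20] for the string case. Drewes, Högberg, and Maletti [7] isolated their common core, the abstract observation table, and compared two realizations of it: observation tables and observation trees. For a target with $n$ states and $m$ transitions, they bound the cost of building either structure by $\mathcal{O}(mn)$ coefficient queries. Their analysis is the same for all semifields. Indeed, the learner only multiplies, divides, and compares weights, so the choice of $\mathbb{S}$ appears to be immaterial. We ask whether this is really so. *Are some semifields more expensive to learn over than others?*

Earlier lower bounds do not suggest such a dependence. For unweighted string automata, the total number of queries is studied in [3, 13], and a lower bound of order $m \log n$ follows from the VC dimension [12, 17]. Marušić and Worrell [19] treat nondeterministic weighted tree automata over fields. Their lower bounds are linear in the size of the automaton, both for a fixed field and for arbitrary fields. On the side of upper bounds, the halving algorithm [15] learns unweighted automata with $\mathcal{O}(m \log n)$ queries. Over an infinite semifield, however, there is no finite set of candidates to be halved.

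We show that the semifield does matter, and we identify the responsible parameter. Let $\ell_{\mathbb{S}}(n)$ be the largest number of prime factors, counted with multiplicity, of a number $N \leq 2^n$ that is the order of a root of unity in $\mathbb{S}$. Call a teacher *modest* if it returns a counterexample of height at most $2n$ whenever there is one. For symbols of bounded rank and $m \geq n^2$, the optimal number of queries to a modest teacher is

$$\Theta\bigl(m \, (\log n + \ell_{\mathbb{S}}(n))\bigr) ,$$

with constants that are independent of $\mathbb{S}$. If the roots of unity in $\mathbb{S}$ have bounded order, we also obtain a tight bound for arbitrary teachers.

In particular, $\mathcal{O}(m \log n)$ queries suffice over $\mathbb{Q}$, $\mathbb{R}$, and the tropical semifield, however large the counterexamples are. Over $\mathbb{C}$, in contrast, $\Omega(mn)$ queries are necessary. To our knowledge, these are the first upper bound below $mn$ for infinite semifields and the first lower bound above $m \log n$ for dwta. Throughout, we count queries only. The learner behind the upper bound is not time-efficient, and its hypotheses may be very large. The lower bound holds even for such learners.

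The paper is organized as follows. Section 2 fixes the notation and the model. In Section 3, we prove the upper bound by combining weighted majority voting [16] with a refinement of a lattice argument of Helmbold, Sloan, and Warmuth [11]. Section 4 contains the lower bound, which is our main contribution. In Section 5, we put the two bounds together and return to observation trees.

## 2 Preliminaries

We write $[k]$ for $\{1, \ldots, k\}$, and logarithms are taken to base 2. Throughout, $\mathbb{S}$ is a commutative semifield. All we use is that $G = \mathbb{S} \setminus \{0\}$ is an abelian group under multiplication and that $0$ is absorbing.

### Trees and Weighted Tree Automata

For a finite ranked alphabet $\Sigma$, the sets of trees and contexts over $\Sigma$ are $\mathrm{T}_\Sigma$ and $\mathrm{C}_\Sigma$. Plugging the tree $t$ into the hole of the context $c$ yields $ct$. For a set $X$, we let $\Sigma(X)$ consist of all $f[x_1, \ldots, x_j]$ with $f \in \Sigma$ of rank $j$ and $x_1, \ldots, x_j \in X$. A tree with a single node has height 0.

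A *dwta* $A = (\Sigma, Q, \delta, \lambda)$ has a finite set $Q$ of states, a partial transition function $\delta \colon \Sigma(Q) \to Q \times G$, and final weights $\lambda \colon Q \to \mathbb{S}$. Its number of transitions is the size of the domain of $\delta$. A state $q$ is *final* if $\lambda(q) \neq 0$. On a tree $t$ there is at most one bottom-up run. If it exists and ends in $q$, then $A(t)$ is the product of $\lambda(q)$ and the weights of the transitions taken at the nodes of $t$. Otherwise $A(t) = 0$.

For a tree series $\varphi \colon \mathrm{T}_\Sigma \to \mathbb{S}$, let $s \equiv_\varphi s'$ if there is $a \in G$ with $\varphi(cs) = a \cdot \varphi(cs')$ for all $c \in \mathrm{C}_\Sigma$.

**Theorem 1 (see [5, Theorems 2 and 3]).** *A tree series $\varphi$ is computed by a dwta exactly when $\equiv_\varphi$ has finitely many classes.*

From now on, $n \geq 2$ and $m \geq 2n$ are integers, and $r \geq 2$ is a fixed bound on the ranks of symbols. Constants hidden in asymptotic notation depend on $r$ only. A tree is *shallow* if its height is at most $2n$. The next lemma transfers an argument of Seidl from fields to semifields.

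**Lemma 2 (cf. [22]).** *Two dwta with at most $n$ states each are equivalent if they agree on all shallow trees.*

*Proof.* Let $A(t) \neq B(t)$. The homomorphisms from an abelian group to $\mathbb{C} \setminus \{0\}$ separate its elements. Hence there is such a homomorphism $\chi$ on $G$ that, extended by $\chi(0) = 0$, satisfies $\chi(A(t)) \neq \chi(B(t))$. By applying $\chi$ to all weights, we may assume that $\mathbb{S} = \mathbb{C}$.

Associate with a tree $s$ the vector $x(s) \in \mathbb{C}^{2n}$ that carries the weights of the two runs on $s$ at the two states reached, and zeros elsewhere. Then $x(f[s_1, \ldots, s_j])$ is multilinear in $x(s_1), \ldots, x(s_j)$, and $A(s) - B(s)$ is linear in $x(s)$. Let $V_i$ be spanned by the vectors of the trees of height less than $i$. Since $V_i$ determines $V_{i+1}$, the chain $V_0 \subseteq V_1 \subseteq \cdots$ is stationary from $V_{2n}$ on. Thus $x(t) \in V_{2n}$, which implies that $A$ and $B$ differ on a shallow tree. □

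### Teachers and Query Complexity

A *teacher* for a target series $\psi$ answers a coefficient query $t$ with $\psi(t)$. It answers an equivalence query $A$ with $\bot$ if $A$ computes $\psi$, and otherwise with a tree $t$ such that $A(t) \neq \psi(t)$. The choice of $t$ may depend on the previous queries. The teacher is *modest* if it chooses a shallow counterexample whenever one exists. For example, a teacher that returns counterexamples of least height is modest.

A *learner* is a deterministic strategy for asking queries. It knows $\Sigma$, $n$, and $m$, may submit any dwta, and is finished when it receives $\bot$.

**Definition 3.** *Let $\mathrm{q}_{\mathbb{S}}(n, m)$ be the least $z \in \mathbb{N} \cup \{\infty\}$ with the following property. For every alphabet of at most $m$ symbols of rank at most $r$, some learner finishes within $z$ queries, for every target computed by a dwta with at most $n$ states and $m$ transitions, and for every teacher. The number $\mathrm{q}^{\mathrm{mod}}_{\mathbb{S}}(n, m)$ is defined in the same way, admitting only modest teachers.*

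Clearly, $\mathrm{q}^{\mathrm{mod}}_{\mathbb{S}}(n, m) \leq \mathrm{q}_{\mathbb{S}}(n, m)$.

### Roots of Unity

A *root of unity* is an element of $G$ of finite order. Since $G$ is abelian, the set of these orders is closed under divisors and least common multiples. In particular, if the orders are bounded, then all of them divide the largest one. Prime factors are always counted with multiplicity.

**Definition 4.** *For an integer $x \geq 1$, let $\ell_{\mathbb{S}}(x)$ be the largest $k$ such that $\mathbb{S}$ has a root of unity whose order is at most $2^x$ and has $k$ prime factors.*

We have $0 \leq \ell_{\mathbb{S}}(x) \leq x$. The value is $0$ for the Boolean and tropical semifields, $1$ for $\mathbb{Q}$ and $\mathbb{R}$, and $x$ for $\mathbb{C}$.

## 3 A Learner Based on Voting

The *skeleton* of a dwta is the unweighted automaton formed by its transitions and final states. There are only finitely many possible skeletons of the target, and our learner lets them vote. A skeleton abstains when the answers received so far leave its prediction open. Two things need to be shown: the outcome of a clear vote is a legal hypothesis, and the true skeleton does not abstain too often.

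We begin with the first. In the terminology of [4, 6], it is a bound on a consistency dimension.

**Lemma 5.** *Let $\mathcal{A}$ be a finite set of dwta and $\varphi$ a tree series. Suppose that, for any four trees, some member of $\mathcal{A}$ agrees with $\varphi$ on all four. Then $\varphi$ is computed by a dwta.*

*Proof.* Write $s \approx s'$ if every $A \in \mathcal{A}$ either reaches the same state on $s$ and $s'$ or has a run on neither. This equivalence has finitely many classes, so by Theorem 1 it suffices to show that it refines $\equiv_\varphi$.

Let $s \approx s'$. For every $A \in \mathcal{A}$ there is $a \in G$ with $A(cs) = a \cdot A(cs')$ for all contexts $c$. Given contexts $c$ and $c'$, choose $A$ agreeing with $\varphi$ on $cs$, $cs'$, $c's$, and $c's'$. It follows that $\varphi(cs) = 0$ if and only if $\varphi(cs') = 0$, and that

$$\varphi(cs) \cdot \varphi(c's') = \varphi(c's) \cdot \varphi(cs') .$$

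If $\varphi(cs) = 0$ for all $c$, then $s \equiv_\varphi s'$ holds trivially. Otherwise, fix $c$ with $\varphi(cs) \neq 0$. By the displayed equation, the factor $\varphi(cs) / \varphi(cs')$ witnesses $s \equiv_\varphi s'$. □

Abstentions will give rise to sequences of the following kind.

**Definition 6.** *A sequence $v_1, \ldots, v_D \in \mathbb{Z}^d$ is* unpredictable *if, for every $i \in [D]$, there is a homomorphism $\chi_i \colon \mathbb{Z}^d \to G$ with $\chi_i(v_1) = \cdots = \chi_i(v_{i-1}) = 1$ and $\chi_i(v_i) \neq 1$.*

Such a sequence generates a strictly increasing chain of lattices. In [11], the length of such chains is bounded by means of Hadamard's inequality. We must also take into account which primes $G$ is able to detect.

**Lemma 7 (cf. [11]).** *Let $v_1, \ldots, v_D \in \mathbb{Z}^d$ be unpredictable.*

1. *If the orders of all roots of unity divide a number with $k$ prime factors, then $D \leq d(k+1)$.*
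2. *If $c, x \geq 1$ are integers with $\|v_i\|_1 \leq 2^{cx}$ for all $i$, then $D \leq d + cd\,(\ell_{\mathbb{S}}(x) + 1)$.*

*Proof.* Let $\Lambda_i$ be the subgroup generated by $v_1, \ldots, v_i$. Let $I$ be the set of all $i$ such that $v_i$ lies in the rational span of $\Lambda_{i-1}$. Then $D \leq d + |I|$. For $i \in I$, the group $\Lambda_i / \Lambda_{i-1}$ is cyclic of some finite order $\tau_i$. Hence $\chi_i(v_i)$ is a root of unity other than 1 whose order divides $\tau_i$. Choose a prime factor $p_i$ of this order.

*Claim 1. If $p$ is a prime and $G$ has no element of order $p^{\alpha+1}$, then $p_i = p$ for at most $\alpha d$ indices $i \in I$.*

Let $p_i = p$, and suppose that $v_i \in \Lambda_{i-1} + p^\alpha u$ for some $u \in \mathbb{Z}^d$. Then $u$ lies in the rational span of $\Lambda_{i-1}$, so $\chi_i(u)$ is a root of unity. Its order is not divisible by $p^{\alpha+1}$. Therefore the order of $\chi_i(v_i) = \chi_i(u)^{p^\alpha}$ is prime to $p$, a contradiction. Thus the image of $\Lambda_i$ in $\mathbb{Z}^d / p^\alpha \mathbb{Z}^d$ is strictly larger than that of $\Lambda_{i-1}$. In a group of order $p^{\alpha d}$, this can happen at most $\alpha d$ times.

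Summing over all primes proves the first statement. Now assume the hypothesis of the second.

*Claim 2. We have $\prod_{i \in I} p_i \leq 2^{cdx}$.*

Let $B$ be generated by the $v_j$ with $j \notin I$. These vectors are linearly independent; let $s \leq d$ be their number. For $j \notin I$ we have $\Lambda_j + B = \Lambda_{j-1} + B$. For $i \in I$, the $v_j$ with $j \notin I$ and $j > i$ are linearly independent modulo the rational span of $\Lambda_{i-1}$. Hence a multiple of $v_i$ lies in $\Lambda_{i-1} + B$ only if it lies in $\Lambda_{i-1}$, and $\Lambda_{i-1} + B$ has index $\tau_i$ in $\Lambda_i + B$. Consequently, $\prod_{i \in I} \tau_i = [\Lambda_D : B]$.

Choose $s$ coordinates such that the projection onto them is injective on the rational span of $B$. Then $[\Lambda_D : B]$ is at most the index of the projection of $B$ in $\mathbb{Z}^s$. The latter is the absolute value of a determinant whose rows have norm at most $2^{cx}$. Hadamard's inequality proves the claim.

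Finally, list the $p_i$ in nondecreasing order as $\bar p_1 \leq \bar p_2 \leq \cdots$. Suppose that $|I| \geq cdk$, and let

$$N = \prod_{j=0}^{k-1} \bar p_{jcd+1} .$$

Then $N^{cd} \leq \prod_{i \in I} p_i$, so $N \leq 2^x$ by Claim 2. If $p^{\alpha+1}$ divides $N$, then $p$ occurs more than $\alpha d$ times in the list, and $G$ has an element of order $p^{\alpha+1}$ by Claim 1. Hence $N$ is the order of a root of unity, and $k \leq \ell_{\mathbb{S}}(x)$. This shows that $|I| < cd\,(\ell_{\mathbb{S}}(x) + 1)$. □

Let $\mathcal{K}$ be the set of skeletons with state set $[n]$ and at most $m$ transitions. The transitions are chosen among at most $m n^{r+1}$ candidates, so the usual estimate for sums of binomial coefficients gives $|\mathcal{K}| \leq (3n^{r+1})^m \cdot 2^n$. Thus $\log |\mathcal{K}| = \mathcal{O}(m \log n)$.

Suppose that the coefficients of the trees in a set $X$ are known. A *fit* of $\sigma \in \mathcal{K}$ is a dwta with skeleton $\sigma$ that agrees with $\psi$ on $X$. A skeleton that has a fit *predicts* $a$ on a tree $t$ if all its fits assign $a$ to $t$. It *abstains* on $t$ if two of its fits differ on $t$.

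The learner keeps a *credit* $\mu(\sigma) \geq 0$ for each skeleton. A tree $t$ is *settled* if some value is predicted on $t$ by skeletons holding more than three quarters of the total credit. This value is denoted by $\varphi(t)$.

The learner is given in Algorithm 1. The multiplicative update is that of [16]. The use of coefficient queries on disputed inputs is familiar from [9, 10], and predictors that may abstain are studied in [14].

**Algorithm 1** Learn $\psi$ by voting on the trees in $U$

```
Pre-conditions:  U is the set of all trees, or
                 U is the set of shallow trees and the teacher is modest
Post-conditions: the last equivalence query is answered with ⊥

 1: X ← ∅;  μ(σ) ← 1 for all skeletons σ
 2: loop
 3:    if some tree in U is not settled then
 4:       t ← such a tree
 5:    else
 6:       A ← a dwta that agrees with φ on U
 7:       t ← EQUAL?(A)
 8:       if t = ⊥ then stop
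 9:       if t ∉ U then
10:          submit a dwta with ≤ n states that agrees with A on U; stop
11:    halve μ(σ) for all σ that abstain on t
12:    ask for ψ(t);  X ← X ∪ {t}
13:    μ(σ) ← 0 for all σ that no longer have a fit
```

**Lemma 8.** *Let $\sigma^* \in \mathcal{K}$ be the skeleton of a dwta computing $\psi$. All steps of Algorithm 1 can be carried out. If $\sigma^*$ abstains at most $D$ times in line 11, then the algorithm meets its post-condition after $\mathcal{O}(D + m \log n)$ queries.*

*Proof.* Consider line 6. If $U$ is the finite set of shallow trees, use these trees as states, with transition weights 1 and final weights given by $\varphi$. If $U = \mathrm{T}_\Sigma$, choose one fit for each skeleton of positive credit. For every tree $t$, the skeletons that do not predict $\varphi(t)$ hold less than a quarter of the credit. Hence, for any four trees, one of the chosen fits agrees with $\varphi$ on all of them, and Lemma 5 provides $A$.

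If line 10 is reached, then $A$ agrees with $\psi$ on all shallow trees, because the teacher is modest. Thus the required dwta exists, and it computes $\psi$ by Lemma 2.

Now consider a complete iteration of the loop. Whether $t$ stems from line 4 or from line 7, the skeletons predicting $\psi(t)$ hold at most three quarters of the credit. Every other skeleton loses at least half of its credit. The total is therefore multiplied by at most $7/8$. On the other hand, $\sigma^*$ always has a fit, so $\mu(\sigma^*) \geq 2^{-D}$. After $J$ complete iterations we thus have $2^{-D} \leq (7/8)^J |\mathcal{K}|$, which yields $J \leq 6(D + \log |\mathcal{K}|)$. Each iteration asks at most two queries. □

**Theorem 9.**

1. *For every semifield, $\mathrm{q}^{\mathrm{mod}}_{\mathbb{S}}(n, m) = \mathcal{O}(m(\log n + \ell_{\mathbb{S}}(n)))$.*
2. *If the orders of all roots of unity divide a number with $k$ prime factors, then $\mathrm{q}_{\mathbb{S}}(n, m) = \mathcal{O}(m(\log n + k))$.*

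*Proof.* Let $d = m + n$, and let $t_1, t_2, \ldots$ be the trees on which $\sigma^*$ abstains in line 11. The run of $\sigma^*$ on $t_i$ exists and ends in a final state, since otherwise $\sigma^*$ would predict 0. Let $v_i \in \mathbb{Z}^d$ count how often this run uses each transition, with an additional entry 1 for the state in which it ends.

The weights of a dwta $A$ with skeleton $\sigma^*$ define a homomorphism $\omega_A \colon \mathbb{Z}^d \to G$ with $A(t_i) = \omega_A(v_i)$ for all $i$. When $\sigma^*$ abstains on $t_i$, it has fits $A$ and $B$ that agree on $t_1, \ldots, t_{i-1}$ and differ on $t_i$. The homomorphisms $\omega_A / \omega_B$ show that $v_1, v_2, \ldots$ is unpredictable.

For the first statement, let $U$ be the set of shallow trees. Then $\|v_i\|_1 \leq r^{2n+1} \leq 2^{cn}$ with $c = 3\lceil \log r \rceil$, and we apply Lemmas 7(2) and 8. For the second, let $U = \mathrm{T}_\Sigma$ and apply Lemmas 7(1) and 8. □

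## 4 Lower Bounds

The term $m \log n$ is needed already for weights 0 and 1. We include the standard argument.

**Lemma 10 (cf. [12, 17]).** *For every semifield, $\mathrm{q}^{\mathrm{mod}}_{\mathbb{S}}(n, m) \geq \lfloor m/2 \rfloor \cdot \lfloor \log n \rfloor$.*

*Proof.* Let the states be the bit strings of length $b = \lfloor \log n \rfloor$, the final weight of a state being its first bit. A unary symbol $g$ deletes the first bit and appends 0. Each of $\lfloor m/2 \rfloor$ nullary symbols $a$ leads to an arbitrary state. All transitions have weight 1. The shallow trees $g^i[a]$ with $0 \leq i < b$ can be given coefficients in $\{0, 1\}$ independently, and all other trees have coefficient 0. An adversary needs to fix at most one of these bits per query, and it can refute any hypothesis as long as one bit is open. □

For the rest of this section, let $\zeta \in \mathbb{S}$ be a root of unity of order $N = p_1 \cdots p_k$, where $k \geq 1$ and the $p_j$ are primes. Put $N_j = p_1 \cdots p_j$ for $0 \leq j \leq k$, and let $R \geq 1$ be an integer.

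The plan is as follows. The target has $3R$ leaves with unknown weights $\zeta^{y_e}$, and it has $k$ consecutive passwords in the style of [1]. With the first $j$ passwords, one can observe the $(N/N_j)$-th powers of the weights, that is, the residues of the $y_e$ modulo $N_j$. Every new password thus makes all weights uncertain again, which supplies the teacher with about $R$ uninformative counterexamples.

The difficulty is that the learner might isolate a single copy of a weight by mixing different leaves in one tree, or by giving the tree an unintended shape. The automaton has far too few states to check for this directly. We let it perform both checks with one secret fingerprint per leaf.

### 4.1 A family of targets

We first fix numbers $\nu_1 = 1$, $\nu_2 = 0$, $\nu_3, \ldots, \nu_K$ with the following properties:

- For every $i \geq 3$ there are distinct indices $i', i'' < i$ with $\nu_i = \nu_{i'} + \nu_{i''}$.
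- For every $j \in [k]$ there is an index $\iota(j)$ with $\nu_{\iota(j)} = N / N_j$.

Start with $N/N_k = 1$ and multiply successively by $p_k, \ldots, p_2$, using Horner's rule in base 2. Each binary digit after the leading one costs at most three steps: copy the current number by adding $\nu_2$, add the number to its copy, and possibly add the multiplicand. Hence $K \leq 2 + 3\log(N/p_1) \leq 3 \log N$. Moreover, $K > k$ and $\iota(j) \neq 2$.

By Bertrand's postulate, there is a prime $P$ with $2K < P \leq 4K$. For $i \in [K]$, define the permutation $\theta_i$ of $\mathbb{Z}_P$ by

$$\theta_i(x) = ix + i^2 .$$

**Lemma 11.** *Let $\alpha, \beta, \gamma, \eta \in [K]$ with $\gamma \neq \eta$ and $(\alpha, \beta) \neq (\gamma, \eta)$. Then $\theta_\gamma^{-1}(\theta_\alpha(x)) = \theta_\eta^{-1}(\theta_\beta(x))$ holds for at most one $x \in \mathbb{Z}_P$.*

*Proof.* The equation is equivalent to $\eta(\alpha x + \alpha^2 - \gamma^2) = \gamma(\beta x + \beta^2 - \eta^2)$. If it has two solutions, then it holds identically. Comparing the linear terms gives $\alpha = \kappa\gamma$ and $\beta = \kappa\eta$ for some $\kappa \in \mathbb{Z}_P$. The constant terms then give $\gamma\eta(\gamma - \eta)(\kappa^2 - 1) = 0$, so $\kappa = \pm 1$. The value $1$ is excluded by assumption, and $-1$ is excluded because $0 < \alpha + \gamma < P$. □

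Let $H = \{0, \ldots, k\} \subseteq \mathbb{Z}_P$. The alphabet consists of

- nullary symbols $a_e$ and $b_e$ for every *label* $e \in [3R]$,
- unary symbols $o_v$ for every *password* $v \in [3R]$, and
- binary symbols $f_3, \ldots, f_K$ and $g_1, \ldots, g_k$.

**Definition 12.** *Let $h \in H^{3R}$, $y \in \mathbb{Z}_N^{3R}$, and $w \in [3R]^k$. The dwta $A_{h,y,w}$ has the states $\mathbb{Z}_P \cup \{z_0, \ldots, z_k\}$. Its only final state is $z_0$, with final weight 1. Its transitions are*

$$\begin{aligned}
\delta(a_e) &= (\theta_1(h_e),\ \zeta^{y_e}) , \\
\delta(b_e) &= (\theta_2(h_e),\ 1) , \\
\delta(f_i[\theta_{i'}(x), \theta_{i''}(x)]) &= (\theta_i(x),\ 1) , \\
\delta(g_j[\theta_{\iota(j)}(x), \theta_2(x)]) &= (z_j,\ 1) , \\
\delta(o_{w_j}[z_j]) &= (z_{j-1},\ 1)
\end{aligned}$$

*for all labels $e$, all $x \in H$, $3 \leq i \leq K$, and $j \in [k]$.*

The function $\delta$ is well defined because the $\theta_i$ are injective. Note that a state in $\mathbb{Z}_P$ determines neither $i$ nor $x$. This sharing of states keeps the automaton small.

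Trees built from the symbols $a_e$, $b_e$, and $f_i$ are called *inner*. The intended inner trees are $s_{e,1} = a_e$, $s_{e,2} = b_e$, and $s_{e,i} = f_i[s_{e,i'}, s_{e,i''}]$. The intended inputs are

$$t_{e,j} = o_{w_1}[\cdots o_{w_j}[\, g_j[s_{e,\iota(j)}, b_e] \,] \cdots] .$$

**Lemma 13.** *Let $A = A_{h,y,w}$.*

1. *There are at most $9R + 4\log N$ symbols, $14 \log N$ states, and $6R + 8k \log N$ transitions.*
2. *The tree $t_{e,j}$ has height at most $4 \log N$. The coefficient $A(t_{e,j})$ determines, and is determined by, the residue of $y_e$ modulo $N_j$.*
3. *If $A(t) \neq 0$, then $t = o_{w_1}[\cdots o_{w_j}[g_j[s, s']] \cdots]$ for some $j \in [k]$ and inner trees $s, s'$.*

*Proof.* There are $9R + K - 2 + k$ symbols, $P + k + 1$ states, and $6R + (K - 2 + k)(k+1) + k$ transitions. The first statement follows, since $K \leq 3 \log N$ and $1 \leq k \leq \log N$.

By induction, $s_{e,i}$ has height less than $i$ and reaches $\theta_i(h_e)$ with weight $\zeta^{y_e \nu_i}$. Hence $t_{e,j}$ has height at most $K + k$ and coefficient $(\zeta^{N/N_j})^{y_e}$, where $\zeta^{N/N_j}$ has order $N_j$. The third statement is read off from the transitions. □

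We now show that every unintended input depends on a coincidence among the fingerprints $h_e$. A *prohibition* is a condition of one of the two forms

$$h_e \neq x \qquad \text{or} \qquad h_{e'} \neq \pi(h_e) ,$$

where $x \in \mathbb{Z}_P$, the labels $e$ and $e'$ are distinct, and $\pi$ is a permutation of $\mathbb{Z}_P$.

**Lemma 14.** *Let the labels be divided into* hidden *and* exposed *ones, and let $h_e$ be fixed for all exposed $e$. Let $t' = g_j[s, s']$ with inner trees $s$ and $s'$. Suppose that some leaf of $t'$ has a hidden label and that $t' \neq g_j[s_{e,\iota(j)}, b_e]$ for all $e$. Then there is a prohibition, mentioning hidden labels only, such that $A_{h,y,w}$ has no run on $t'$ whenever $h$ extends the fixed values and obeys the prohibition.*

*Proof.* Call a subtree *regular* if all its labels are exposed or if it equals $s_{e,\alpha}$ for some hidden $e$ and some $\alpha \in [K]$. All leaves are regular, but $t'$ is not. Hence there is a subtree $f[u, u']$ that is not regular although $u$ and $u'$ are. At least one of $u$ and $u'$ has a hidden label.

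Let $(\gamma, \eta) = (i', i'')$ if $f = f_i$, and $(\gamma, \eta) = (\iota(j), 2)$ if $f = g_j$. In both cases $\gamma \neq \eta$. A run on $t'$ requires that $u$ and $u'$ reach states $q$ and $q'$ with

$$\theta_\gamma^{-1}(q) = \theta_\eta^{-1}(q') . \tag{1}$$

There are three possibilities.

- Let $u = s_{e,\alpha}$ and $u' = s_{e',\beta}$ for distinct hidden labels. Then $q = \theta_\alpha(h_e)$ and $q' = \theta_\beta(h_{e'})$. Thus (1) has the form $h_{e'} = \pi(h_e)$, which we prohibit.
- Let $u = s_{e,\alpha}$ and $u' = s_{e,\beta}$ for the same hidden label. Then $(\alpha, \beta) \neq (\gamma, \eta)$, since otherwise $f[u, u']$ would be the regular tree $s_{e,i}$ or the excluded tree $g_j[s_{e,\iota(j)}, b_e]$. By Lemma 11, equation (1) holds for at most one value of $h_e$.
- Let one of $u$ and $u'$ be $s_{e,\alpha}$ with $e$ hidden, and let the other have exposed labels only. The fixed values determine whether the latter has a run and which state it reaches. Again, (1) holds for at most one value of $h_e$.

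In the last two cases we prohibit that value, or an arbitrary value if there is none. □

### 4.2 The adversary

**Theorem 15.** *Let $\mathbb{S}$ have a root of unity of order $N$, where $N$ has $k \geq 1$ prime factors. If $n \geq 14 \log N$ and $m \geq 40 k \log N$, then*

$$\mathrm{q}^{\mathrm{mod}}_{\mathbb{S}}(n, m) > k \cdot \lfloor m/10 \rfloor .$$

*This remains true if arbitrary tree series are allowed as hypotheses.*

*Proof.* Let $R = \lfloor m/10 \rfloor$. By Lemma 13, the alphabet and the automata $A_{h,y,w}$ respect the bounds $n$ and $m$, and all trees $t_{e,j}$ are shallow. We describe an adversary that answers $kR$ queries, in $k$ phases of $R$ queries each. It gradually commits to conditions on $(h, y, w)$, in such a way that each answer is correct for *every* triple satisfying the commitments.

*Bookkeeping.* Initially, all labels are hidden and there are no commitments. At the start of phase $j$, the adversary fixes $w_j$ to a password that has not been banned for position $j$. It also fixes $y_e$ modulo $N_{j-1}$ for all hidden $e$. Residues are always chosen consistently with those fixed earlier. During phase $j$, a label $e$ is *fresh* if it is hidden and $y_e$ has not been fixed modulo $N_j$.

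Each query makes the adversary record at most one prohibition. As soon as a hidden label $e$ is mentioned in $k$ prohibitions, it is exposed; if this happens to two labels at once, they are treated one after the other. To expose $e$, the adversary fixes $y_e$ completely. It then chooses $h_e \in H$ so as to obey every prohibition that mentions $e$ and no other hidden label. This is possible because each of these at most $k$ prohibitions excludes one value, whereas $|H| = k + 1$.

*Coefficient queries.* A query $t$ in phase $j$ is answered by the first applicable rule.

1. Unless $t = o_{v_1}[\cdots o_{v_i}[t'] \cdots]$, where $t' = g_i[s, s']$ with $s, s'$ inner and $v_l = w_l$ for all $l \leq \min(i, j)$, answer 0.
2. If $i > j$, ban $v_{j+1}$ for position $j + 1$ and answer 0.
3. If all labels in $t$ are exposed, then the commitments determine the coefficient. Return it.
4. If $t = t_{e,i}$ with $e$ hidden, fix $y_e$ modulo $N_j$, unless this has been done already. Return the resulting coefficient.
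5. Otherwise, record the prohibition that Lemma 14 provides for $t'$ and answer 0.

Rules 1 and 2 are correct by Lemma 13(3). Rule 4 is correct by Lemma 13(2), since $i \leq j$. Rule 5 is correct by Lemma 14.

*Equivalence queries.* Given a hypothesis $B$ in phase $j$, the adversary picks a fresh label $e$. The residue of $y_e$ modulo $N_{j-1}$ has $p_j \geq 2$ extensions modulo $N_j$. By Lemma 13(2), they give distinct coefficients to $t_{e,j}$. The adversary commits to one whose coefficient differs from $B(t_{e,j})$ and returns $t_{e,j}$.

*The required choices exist.* Passwords for position $j + 1$ are banned only during phase $j$, so at most $R$ of the $3R$ passwords are unavailable. In the whole game, at most $kR$ prohibitions are recorded, each mentioning at most two labels. Hence at most $2R$ labels are ever exposed. The earlier queries of the current phase have fixed the residues modulo $N_j$ of at most $R - 1$ further labels. Since there are $3R$ labels, a fresh one remains.

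*The commitments can be met.* After the last phase, expose the remaining hidden labels one by one. Every prohibition is obeyed, because it is taken into account when the last of its labels is exposed. We obtain a target $A_{h,y,w}$ for which all $kR$ answers are correct. All counterexamples were shallow, and no answer was $\bot$. A teacher that gives these answers, and otherwise returns counterexamples of least height, is modest and forces more than $kR$ queries. □

## 5 Tight Bounds and Observation Trees

Combining the two preceding sections yields our main result.

**Theorem 16.**

1. *For every semifield $\mathbb{S}$ and all $m \geq n^2$,*
$$\mathrm{q}^{\mathrm{mod}}_{\mathbb{S}}(n, m) = \Theta\bigl(m \, (\log n + \ell_{\mathbb{S}}(n))\bigr) .$$
2. *Suppose that the roots of unity in $\mathbb{S}$ have a largest order $N$, with $k$ prime factors. For all $n \geq 14 \log N$ and $m \geq 40 k \log N$,*
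$$\mathrm{q}_{\mathbb{S}}(n, m) = \Theta\bigl(m \, (\log n + k)\bigr) .$$

*The constants do not depend on $\mathbb{S}$.*

*Proof.* The upper bounds are Theorem 9. The lower bound in the second statement follows from Lemma 10 and, if $k \geq 1$, from Theorem 15.

For the lower bound in the first statement, let $\ell = \ell_{\mathbb{S}}(n)$. If $\ell < 14$, then Lemma 10 suffices. Otherwise, take a root of unity whose order is at most $2^n$ and has $\ell$ prime factors. Let $N$ be the product of the $k = \lfloor \ell/14 \rfloor$ smallest of these factors. Then $N$ is the order of a root of unity, and $k \leq \log N \leq nk/\ell \leq n/14$. In particular, $40 k \log N \leq n^2 \leq m$. Theorem 15 gives the bound $\Omega(m\ell)$, and Lemma 10 gives $\Omega(m \log n)$. □

**Corollary 17 (of Theorem 16).**

1. *Over $\mathbb{Q}$, $\mathbb{R}$, and the Boolean and tropical semifields, $\mathrm{q}_{\mathbb{S}}(n, m) = \Theta(m \log n)$.*
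2. *Over the field with $q$ elements, $\mathrm{q}_{\mathbb{S}}(n, m) = \Theta(m(\log n + k))$ for $n \geq 14 \log q$ and $m \geq n^2$, where $k$ is the number of prime factors of $q - 1$.*
3. *Over $\mathbb{C}$, we have $\mathrm{q}_{\mathbb{C}}(n, m) \geq \mathrm{q}^{\mathrm{mod}}_{\mathbb{C}}(n, m) = \Theta(mn)$ for $m \geq n^2$.*

Over $\mathbb{C}$, the optimum can be reached without voting and without large hypotheses. To see this, recall that the learner of [7] maintains sets $S \subseteq T \subseteq \Sigma(S)$ of trees and a mapping $\rho \colon T \to S$. Its hypothesis has the states $S$ and one transition for each member of $T$. Every tree in $T$ is a subtree of a tree with nonzero coefficient, and the trees in $S$ are pairwise inequivalent under $\equiv_\psi$. Hence $|S| \leq n$ and $|T| \leq m$. The operations ADDSTATE and ADDTRANSITION enlarge $S$ and $T$, respectively. We use the following facts from [7].

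- (a) No tree in $T$ is a counterexample [7, Lemma 5].
- (b) If $u \in \Sigma(S) \setminus T$ and $cu$ is a counterexample, then ADDTRANSITION$(u, c)$ is applicable [7, Section 3].
- (c) If $u \in T$ and $cu$ is a counterexample but $c\,\rho(u)$ is not, then ADDSTATE$(u, c)$ is applicable [7, Lemma 7].
- (d) With an observation tree, these operations ask at most $(|S| + 1)|T|$ coefficient queries in total [7, Section 5].

In [7], counterexamples are scanned step by step. We replace this scan by the binary search of Rivest and Schapire.

**Lemma 18 (cf. [21]).** *With binary search on counterexamples, the learner based on observation trees asks $\mathcal{O}(mn)$ queries to a modest teacher, over any semifield.*

*Proof.* There are at most $n + m + 1$ equivalence queries. As the hypotheses have at most $n$ states, every counterexample $t_0$ received is shallow by Lemma 2.

Without asking queries, form a sequence $t_0, \ldots, t_J$ as follows. If $t_i \notin S$, write $t_i = cu$ with $u \in \Sigma(S) \setminus S$. If moreover $u \in T$, put $t_{i+1} = c\,\rho(u)$. In all other cases, stop. Since $S$ is closed under subtrees, each step reduces the number of nodes whose subtree is outside $S$. Thus $J \leq r^{2n+1}$.

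If $t_J$ is a counterexample, then $t_J \notin S$ by (a), and (b) applies. Otherwise, binary search finds an $i$ such that $t_i$ is a counterexample and $t_{i+1}$ is not, and (c) applies. Each counterexample therefore costs $\mathcal{O}(n)$ coefficient queries, and (d) accounts for the rest. □

**Corollary 19.** *Over $\mathbb{C}$, for $m \geq n^2$ and modest teachers, the learner of Lemma 18 is worst-case optimal among all learners, up to a constant factor.*

The gap between $\mathbb{R}$ and $\mathbb{C}$ does not rely on large alphabets. For $m = n^2$, number the symbols of Section 4.1 by pairs from $[n]^2$. Represent $1, \ldots, n$ by unary numerals, which takes two symbols, $n$ new states, and $n$ transitions of weight 1. Replace all original symbols of rank $j \in \{0, 1, 2\}$ by one symbol of rank $j + 2$, whose two additional subtrees spell the number of the symbol. Trees that are not encodings get coefficient 0, and the adversary works unchanged on encodings. Hence, over a fixed alphabet of five symbols, dwta with $2n$ states and $n^2 + n$ transitions require $\Omega(n^3)$ queries over $\mathbb{C}$, whereas $\mathcal{O}(n^2 \log n)$ suffice over $\mathbb{R}$.

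For modest teachers, the gap does rely on branching. If all symbols have rank at most 1, then the vectors in the proof of Theorem 9(1) have norm at most $2n + 2$. Lemma 7(2) with $c = 1$ and $x = \lceil \log(2n + 2) \rceil$ then shows that $\mathcal{O}(m \log n)$ queries suffice over every semifield.

Two cases remain open when the orders of the roots of unity are unbounded. First, our matching upper bound assumes a modest teacher, and we do not know whether $\mathrm{q}_{\mathbb{C}}(n, m) = \mathcal{O}(mn)$. Second, for $m < n^2$, Lemma 10 and Theorem 15 only give $\mathrm{q}^{\mathrm{mod}}_{\mathbb{C}}(n, m) = \Omega(m^{3/2})$, against the upper bound $\mathcal{O}(mn)$.
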